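# A short proof of the limiting distribution of k-step sign and rank shape estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taskinen, Sirkiä and Oja (2010) derived the limiting normal distributions of the $k$-step shape estimators based on spatial signs and ranks. We give a self-contained proof that treats both estimators at once. By symmetry, the derivative of one iteration step is a multiple of the identity, and the multiple is found by taking a trace. No fourth moments of spatial signs have to be evaluated. The result holds for fixed $k$ at elliptical distributions with no atom at the center. As in the original proof, the initial estimator is assumed to be asymptotically linear. An example shows that its asymptotic normality alone is not enough.

*Key words:* Influence function, limiting distribution, Schur's lemma, shape matrix, spatial rank, spatial sign

## 1. Introduction and notation

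Let $p\ge2$. A random $p$-vector $x$ is spherical if $Ox$ has the same distribution as $x$ for every orthogonal matrix $O$. Throughout, $F_0$ is a spherical distribution with no atom at the origin, and hence with no atoms at all. It need not have a density or any moments. We write $x=ru$ with $r=\|x\|$. A shape matrix is a symmetric positive definite $V$ with $Tr(V)=p$. If $x\sim F_0$, then $\mu+V^{1/2}x$ is elliptical with shape $V$.

Differences of shape matrices lie in the space $\mathcal H$ of symmetric $p\times p$ matrices with trace zero. This space has inner product $\langle H,H'\rangle=Tr(HH')$ and dimension
$$d=(p-1)(p+2)/2 .$$
For a unit vector $u$ put $Q(u)=uu^T-I_p/p$. Then $Q(u)\in\mathcal H$, and $\langle Q(u),H\rangle=u^THu$ for $H\in\mathcal H$.

Tyler (1987) estimated shape from spatial signs by a fixed-point iteration. Dümbgen (1998) applied the method to pairwise differences, and Oja and Randles (2004) used spatial ranks. Taskinen et al. (2010) stopped the last two iterations after $k$ steps. Their main result, Theorem 4, gives the limiting distributions of the resulting estimators. Their argument treats signs and ranks separately and linearizes each iteration twice, once for the influence function and once for the estimate. It relies on Sirkiä et al. (2009) for the projections of the underlying U-statistics and for the mixed fourth moments of two dependent signs.

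Related work concerns signs. Croux et al. (2010) studied a $k$-step version of Tyler's estimator. Expansions of the fully iterated symmetrized estimators are given by Dümbgen et al. (2015) and Dümbgen and Nordhausen (2022). Dümbgen et al. (2016) note that, at spherical distributions, the Hessian of Tyler's criterion acts on $\mathcal H$ as the scalar $p/(p+2)$.

We keep the plan of Taskinen et al. (2010), which is to linearize a step and sum a geometric series. The simplification comes from writing both steps as the same ratio of two expectations. The derivative of the numerator has a trace proportional to the denominator, so the dependence between the signs cancels and never has to be analyzed. One linearization then replaces four, and none of the results cited above is used.

The tools are classical. Lemma 1(a) is the symmetry argument behind the form of influence functions in Hampel et al. (1986). Lemma 1(b) is Schur's lemma with the usual evaluation of the scalar by a trace (Serre, 1977, Section 2.2); for its use on covariance structures, compare Tyler (1982). We also use the projection method of von Mises (1947) and Hoeffding (1948). All three are proved here in the form needed.

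Section 2 defines the estimators and states the linearization. Influence functions are treated in Section 3 and limiting distributions in Section 4. Section 5 concludes, and the proofs are collected in the Appendix.

## 2. Sign and rank estimators in a common form

Let $S(x)=x/\|x\|$ be the spatial sign, with $S(0)=0$. The spatial rank of $z_i$ among $z_1,\dots,z_n$ is $R(z_i)=ave_j\{S(z_i-z_j)\}$.

**Definition 1** (Taskinen et al., 2010). Let $\widehat V_0$ be an initial shape estimate. Given $\widehat V_{k-1}$, put $z_i=\widehat V_{k-1}^{-1/2}x_i$. The $k$-step sign and rank estimates $\widehat V_k$ are, respectively,
$$\widehat V_{k-1}^{1/2}\,ave\{S(z_i-z_j)S^T(z_i-z_j)\}\,\widehat V_{k-1}^{1/2}
\quad\text{and}\quad
\widehat V_{k-1}^{1/2}\,ave\{R(z_i)R^T(z_i)\}\,\widehat V_{k-1}^{1/2},$$
scaled to have trace $p$.

Let $E_G$ denote expectation over independent $y_1,y_2,y_3$ with an arbitrary distribution $G$, and write $E$ for $E_{F_0}$. Put
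$$a=S(y_1-y_2),\qquad b=\begin{cases}a&\text{for signs},\\ S(y_1-y_3)&\text{for ranks},\end{cases}$$
and define
$$t=a^Tb,\qquad A=\frac{Q(a)+Q(b)}2,\qquad B=\frac{ab^T+ba^T}2-\frac tp I_p,$$
$$w_V=(a^TV^{-1}a)^{-1/2}(b^TV^{-1}b)^{-1/2}.$$
If $a$ or $b$ is zero, then $t=0$ and $B=0$, and we set $A=0$ and $w_V=1$. Thus $A$ and $B$ are bounded and always lie in $\mathcal H$.

For $y\neq0$ we have
$$V^{1/2}S(V^{-1/2}y)=(y^TV^{-1}y)^{-1/2}\,y. \tag{1}$$
Hence both matrices in Definition 1 equal $E_G[w_V\,ab^T]$, where $V=\widehat V_{k-1}$ and $G$ is the empirical distribution $F_n$. This matrix is symmetric for every $G$, since $a$ and $b$ are exchangeable. Scaling it to trace $p$ gives
$$T_G(V)=I_p+p\,\frac{E_G[w_VB]}{E_G[w_V\,t]}. \tag{2}$$
So $\widehat V_k=T_{F_n}(\widehat V_{k-1})$, and the corresponding functionals are $V_k(G)=T_G(V_{k-1}(G))$.

At $G=F_0$ and $V=I_p$, the denominator of (2) is $\gamma=E[t]$. For signs, $\gamma=1$. For ranks, $\gamma$ is the mean squared length of the population rank $E[a\mid y_1]$, which Taskinen et al. (2010) denote by $c_F^2$.

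**Lemma 1.** *In the following, $O$ ranges over all orthogonal matrices and $e_1=(1,0,\dots,0)^T$.*

*(a) If $\psi:\mathbb R^p\setminus\{0\}\to\mathcal H$ satisfies $\psi(Ox)=O\psi(x)O^T$, then*
$$\psi(ru)=[\psi_{11}(re_1)-\psi_{22}(re_1)]\,Q(u).$$

*(b) Let $X,Y$ be square integrable random elements of $\mathcal H$ such that $(OXO^T,OYO^T)$ is distributed as $(X,Y)$. Then $E[Y]=0$ and*
$$E[\langle X,H\rangle Y]=\frac{E\langle X,Y\rangle}{d}\,H,\qquad H\in\mathcal H.$$

The central computation now takes two lines. Under $F_0$, the vectors $a$ and $b$ have unit length almost surely, so
$$\langle A,B\rangle=\tfrac12(a^TBa+b^TBb)=(1-1/p)\,t.$$
The pair $(A,B)$ has the invariance required in Lemma 1(b). Therefore $E[B]=0$ and
$$p\,E[\langle A,H\rangle B]=\gamma\,c_pH,\qquad\text{where }c_p=\frac{p-1}{d}=\frac2{p+2}. \tag{3}$$
The factor $\gamma$ cancels against the denominator of (2). To state the consequence, measure the distance of $G$ from $F_0$ by
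$$\delta(G)=|E_G[t]-\gamma|+\|E_G[B]\|+\|E_G[A\otimes B]-E[A\otimes B]\|.$$

**Lemma 2.** *We have $\gamma\ge1/3$. Fix $k$, let $G$ be any distribution and $V_0$ any shape matrix, and put $\eta=\|V_0-I_p\|+\delta(G)$. If $\eta$ is small enough, the iterates $V_j=T_G(V_{j-1})$, $j\le k$, are well-defined shape matrices and*
$$V_k-I_p=c_p^k(V_0-I_p)+(1-c_p^k)\,\frac{p+2}{\gamma}\,E_G[B]+O(\eta^2).$$
*The threshold for $\eta$ and the implied constant depend only on $p$ and $k$.*

## 3. Influence functions

For a bounded function $f(y_1,y_2,y_3)$, let $f_j(x)$ be its expectation under $F_0$ when $y_j$ is held fixed at $x$, and put
$$f^*(x)=\sum_{j=1}^3\big(f_j(x)-E[f]\big).$$
In view of Lemma 2, we need $B^*$. Write $S_l$ for the $l$th component of $S$, and define
$$g(r)=E[S_2(y_1-re_1)^2],$$
$$g_l(r)=E[S_l(re_1-y_2)S_l(re_1-y_3)]+2E[S_l(y_1-re_1)S_l(y_1-y_3)],\qquad l=1,2.$$
These are the functions $g,g_1,g_2$ of Taskinen et al. (2010).

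**Lemma 3.** *For $x=ru\ne0$ we have $(p+2)\gamma^{-1}B^*(x)=\beta(r)Q(u)$, where $\beta$ is the bounded function*
$$\beta(r)=\begin{cases}2(p+2)(1-pg(r))&\text{for signs},\\ (p+2)(g_1(r)-g_2(r))/c_F^2&\text{for ranks}.\end{cases}$$

The influence function of a functional at $x$ is its derivative at $\epsilon=0$ along $F_\epsilon=(1-\epsilon)F_0+\epsilon\Delta_x$, where $\Delta_x$ is the point mass at $x$. The next result recovers the formulas in Theorems 2 and 3 of Taskinen et al. (2010). It is not needed for the limit theorem.

**Theorem 1.** *Suppose that $V_0(F_0)=I_p$ and that $V_0$ has influence function $\alpha_{V_0}(r)Q(u)$ at $x=ru\neq0$. Then $V_k$ has influence function $\alpha_{V_k}(r)Q(u)$ at $x$, where*
$$\alpha_{V_k}(r)=c_p^k\,\alpha_{V_0}(r)+(1-c_p^k)\,\beta(r). \tag{4}$$

## 4. Asymptotic distributions

Let $vec$ stack the columns of a matrix. Let $K_{p,p}$ be the commutation matrix, defined by $K_{p,p}\,vec(M)=vec(M^T)$, and put
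$$C_{p,p}(I_p)=I_{p^2}+K_{p,p}-\frac2p\,vec(I_p)\,vec(I_p)^T.$$

**Theorem 2.** *Let $x_i=r_iu_i$, $i=1,\dots,n$, be a random sample from $F_0$. Let $\widehat V_k$ be the $k$-step sign or rank estimate, with $k$ fixed.*

*(a) If $\widehat V_0-I_p=O_P(n^{-1/2})$, then*
$$\widehat V_k-I_p=c_p^k(\widehat V_0-I_p)+(1-c_p^k)\,ave\{\beta(r_i)Q(u_i)\}+O_P(n^{-1}).$$

*(b) Suppose that*
$$\widehat V_0-I_p=ave\{\alpha_{V_0}(r_i)Q(u_i)\}+o_P(n^{-1/2}),\qquad E[\alpha_{V_0}^2(r)]<\infty. \tag{5}$$
*Then, with $\alpha_{V_k}$ given by (4),*
$$\sqrt n\,vec(\widehat V_k-I_p)\to_d N\big(0,\ \tau\,C_{p,p}(I_p)\big),\qquad \tau=\frac{E[\alpha_{V_k}^2(r)]}{p(p+2)}.$$
*In particular, each off-diagonal element has asymptotic variance $\tau$.*

**Corollary 1.** *Let $\widehat V_0$ be affine equivariant up to the trace normalization, and let it satisfy (5) at $F_0$. For a sample from the distribution of $\mu+V^{1/2}x$, where $x\sim F_0$ and $V$ is a shape matrix,*
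$$\sqrt n\,vec(\widehat V_k-V)\to_d N\big(0,\ \tau\,W(I_{p^2}+K_{p,p})(V\otimes V)W^T\big),$$
*where $W=I_{p^2}-p^{-1}vec(V)\,vec(I_p)^T$.*

Theorem 2(b) and Corollary 1 are Theorem 4 and Corollary 2 of Taskinen et al. (2010). There the hypothesis on $\widehat V_0$ is worded as $\sqrt n$-consistency and normality. Condition (5) is the form in which it is used: their variance formula contains $\alpha_{V_0}$, and their proof substitutes (5) directly after their equation (15).

By part (a), $\widehat V_k$ is asymptotically normal whenever $\widehat V_0$ and $ave\{\beta(r_i)Q(u_i)\}$ are jointly so. The hypothesis cannot, however, be read as normality of $\widehat V_0$ alone.

**Proposition 1.** *Let $F_0=N(0,I_p)$. For each of the two iterations there is an affine equivariant shape estimate $\widehat V_0$ such that $\sqrt n(\widehat V_0-I_p)$ has a centered normal limit, while $\sqrt n(\widehat V_k-I_p)$ has a non-normal limit for every $k\ge1$.*

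## 5. Conclusions

The sign and rank iterations share the contraction factor $2/(p+2)$ for a simple reason. The identity $\langle A,B\rangle=(1-1/p)\,a^Tb$ holds for any two unit vectors, so the factor is the ratio of dimensions $(p-1)/d$ however $b$ depends on $a$. The two cases differ only in the weight $\beta$. Apart from the symmetry lemma, which also gives the limiting covariance, the proof of Theorem 2 needs one Taylor expansion, one variance bound and the ordinary central limit theorem.

## Appendix: Proofs

**Proof of Lemma 1.** (a) The matrix $\psi(re_1)$ commutes with all sign changes and permutations of the coordinates $2,\dots,p$. It is therefore diagonal, with its last $p-1$ diagonal entries equal. Having trace zero, it is a multiple of $Q(e_1)$. The multiple is as stated because $Q(e_1)_{11}-Q(e_1)_{22}=1$. Now rotate $e_1$ to $u$.

(b) The matrix $E[Y]$ commutes with every $O$ and has trace zero, so it vanishes. The linear map $L(H)=E[\langle X,H\rangle Y]$ satisfies $L(OHO^T)=OL(H)O^T$. Part (a), applied to $\psi(ru)=L(Q(u))$, gives $L(Q(u))=\lambda Q(u)$ for a constant $\lambda$. The matrices $Q(u)$ span $\mathcal H$ by the spectral theorem, so $L(H)=\lambda H$ on $\mathcal H$. The operator $H\mapsto\langle X,H\rangle Y$ has trace $\langle X,Y\rangle$, and hence $d\lambda=E\langle X,Y\rangle$. ∎

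**Proof of Lemma 2.** For signs, $\gamma=1$. For ranks, $t=\cos\theta_1$, where $\theta_1,\theta_2,\theta_3$ are the identically distributed angles of the triangle $y_1y_2y_3$. The classical identity $\sum_j\cos\theta_j=1+4\prod_j\sin(\theta_j/2)$ gives $3\gamma\ge1$.

Let $V=I_p+H$ with $H\in\mathcal H$, and suppose that $\zeta=\|H\|+\delta(G)$ is small. Uniformly over unit vectors $v$,
$$(v^TV^{-1}v)^{-1/2}=1+\tfrac12v^THv+O(\zeta^2).$$
Thus $w_V=1+\langle A,H\rangle+O(\zeta^2)$, uniformly in $y_1,y_2,y_3$. By the definition of $\delta(G)$,
$$E_G[w_V\,t]=\gamma+O(\zeta),\qquad E_G[w_VB]=E_G[B]+E[\langle A,H\rangle B]+O(\zeta^2).$$
The second quantity is $O(\zeta)$, so (2) and (3) give
$$T_G(V)-I_p=c_pH+\frac p\gamma E_G[B]+O(\zeta^2).$$
In particular, $T_G(V)$ is within $O(\zeta)$ of $I_p$. It is therefore a shape matrix, and the expansion can be applied again. Applying it $k$ times and using $p(1+c_p+\dots+c_p^{k-1})=(p+2)(1-c_p^k)$ proves the lemma. ∎

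**Proof of Lemma 3.** Since $F_0$ is spherical, Lemma 1(a) applies to $B^*$. We have $E[B]=0$ and $B_{11}-B_{22}=a_1b_1-a_2b_2$. The coefficient of $Q(u)$ in $B^*(ru)$ is therefore
$$\sum_{j=1}^3E[a_1b_1-a_2b_2\mid y_j=re_1].$$
For ranks, the terms $j=2$ and $j=3$ are equal, and the sum is $g_1(r)-g_2(r)$ by definition. For signs, the term $j=3$ is zero. In the other two terms, $a_2^2,\dots,a_p^2$ each have mean $g(r)$, so $a_1^2$ has mean $1-(p-1)g(r)$. The sum is then $2(1-pg(r))$. ∎

**Proof of Theorem 1.** Expanding the threefold product of $F_\epsilon$ gives $E_{F_\epsilon}[f]=E[f]+\epsilon f^*(x)+O(\epsilon^2)$ for bounded $f$. Hence Lemma 2 applies to $G=F_\epsilon$ and $V_0(F_\epsilon)$ with $\eta=O(\epsilon)$. Divide by $\epsilon$, let $\epsilon\to0$ and use Lemma 3. ∎

**Proof of Theorem 2.** (a) We first check the standard projection formula: for bounded $f$,
$$E_{F_n}[f]=E[f]+ave\{f^*(x_i)\}+O_P(n^{-1}). \tag{6}$$
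We may take $f$ real with $E[f]=0$. The remainder is then $E_{F_n}[\rho]$, where $\rho=f-\sum_jf_j(y_j)$ is bounded and has conditional mean zero given any one of its arguments. The second moment of the remainder is the average of the $n^6$ terms
$$E[\rho(x_{i_1},x_{i_2},x_{i_3})\,\rho(x_{i_4},x_{i_5},x_{i_6})].$$
If the six indices take at least five values, one triple has distinct indices and shares at most one of them with the other triple. Conditioning on the other triple shows that the term is zero. Only $O(n^4)$ terms remain, which proves (6).

Each $f^*$ is bounded and centered, so (6) gives $\delta(F_n)=O_P(n^{-1/2})$. With probability tending to one, Lemma 2 therefore applies to $G=F_n$ and $\widehat V_0$, and $\eta^2=O_P(n^{-1})$. By (6) and Lemma 3,
$$\frac{p+2}\gamma E_{F_n}[B]=ave\{\beta(r_i)Q(u_i)\}+O_P(n^{-1}).$$
This proves (a).

(b) Condition (5) implies the hypothesis of (a). Substituting it there gives
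$$\widehat V_k-I_p=ave\{Z_i\}+o_P(n^{-1/2}),\qquad Z_i=\alpha_{V_k}(r_i)Q(u_i).$$
Apply Lemma 1(b) with $X=Y=Z_1$. Since $\|Q(u)\|^2=(p-1)/p$, we obtain $E[Z_1]=0$ and
$$E[\langle Z_1,H\rangle Z_1]=\frac{p-1}{pd}\,E[\alpha_{V_k}^2(r)]\,H=2\tau H,\qquad H\in\mathcal H.$$
So the covariance matrix of $vec(Z_1)$ is $2\tau$ times the orthogonal projection onto $vec(\mathcal H)$. That projection is $\frac12C_{p,p}(I_p)$, and the central limit theorem completes the proof. ∎

**Proof of Corollary 1.** By (1), each step preserves affine equivariance. The estimate computed from $\mu+V^{1/2}x_i$ is thus the image of the estimate computed from $x_i$ under the map $M\mapsto pV^{1/2}MV^{1/2}/Tr(VM)$. In vectorized form, the derivative of this map at $I_p$ is $W(V^{1/2}\otimes V^{1/2})$. Apply the delta method to Theorem 2(b). The last term of $C_{p,p}(I_p)$ drops out because $W\,vec(V)=0$. ∎

**Proof of Proposition 1.** Let $C$ be the sample covariance matrix scaled to trace $p$. It satisfies (5) with weight $r^2$. Let $M$ be the one-step estimate started from $C$. By Theorem 2(a),
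$$M-C=(1-c_p)\,ave\{(\beta(r_i)-r_i^2)Q(u_i)\}+o_P(n^{-1/2}).$$
Hence $\sqrt n(C-I_p,\,M-C)$ converges to a centered normal pair $(Z,Y)$. Since $\beta$ is bounded, $Y$ is not identically zero.

Let $U$ be $C^{-1}M$ scaled to trace $p$, and put $D_n=n\,Tr[(U-I_p)^2]$. Then $D_n=n\|M-C\|^2+o_P(1)$. The statistic $D_n$ is affine invariant, and so it is ancillary in the normal family. An ancillary statistic is independent of a complete sufficient one (Basu, 1955), so $D_n$ is independent of $C$. In the limit, $\|Y\|$ is independent of $Z$. In orthonormal coordinates,
$$0=Cov(\|Y\|^2,\|Z\|^2)=2\sum_{i,j}Cov(Y_i,Z_j)^2,$$
so $Y$ and $Z$ are independent.

Define $\widehat V_0=M$ if $D_n>1$. Otherwise, let $\widehat V_0$ be $CM^{-1}C$ scaled to trace $p$, which equals $C-(M-C)+O_P(n^{-1})$. This estimate is affine equivariant, and
$$\sqrt n(\widehat V_0-I_p)\to_d Z+sY,$$
where $s=1$ if $\|Y\|>1$ and $s=-1$ otherwise. The limit is centered normal, because $sY$ is distributed as $Y$ and is independent of $Z$.

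On the other hand, Theorem 2(a) gives
$$\sqrt n(\widehat V_k-I_p)\to_d Z+(m+c_p^ks)Y,\qquad m=\frac{1-c_p^k}{1-c_p}\ge1.$$
The norm of the second summand takes values on both sides of the interval $(m-c_p^k,\,m+c_p^k)$ but never inside it. Its support is disconnected, so it is not normal. A sum of two independent random vectors can be normal only if both are (Cramér, 1936). Hence the limit is not normal. ∎
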